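\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Chain}{\mathsf{Chain}}

\title{A Converse to Information-Theoretic Generalization Bounds for Mean-Square Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-theoretic bounds show that an algorithm generalizes if its output, possibly after perturbation or compression, reveals little about the data. We prove a converse that holds algorithm by algorithm. Let $S$ consist of $n$ independent samples, and let the output $W$ be an integrable vector in Euclidean space. Let $g_r$ be the largest expected generalization error on a random set of $r$ samples, over losses that are $1$-Lipschitz in mean square and may depend on the other $n-r$ samples. For standard Gaussian noise $N$ we show that
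\[
I(S;W+\sigma N)\le \frac{23}{\sigma}\sum_{r=1,2,4,\ldots\,\le n}\sqrt r\,g_r ,
\]
in every dimension and for all data alphabets. For deterministic algorithms with square-integrable output, this implies that the output is compressible whenever the sum is small. In the conditional mutual information framework the sum is always finite. There we compare, for each deterministic algorithm, its worst-case generalization error with its rate--distortion function, both maximized over the ways of freezing some selection bits. Generalization and compressibility agree within a factor $O(\log n)$ in each direction, and both logarithms are necessary. The chained rate--distortion bound is tight within $O(\log^2 n)$. The converse fails if no samples may be frozen, and it fails for the $\ell_1$ norm.
\end{abstract}

\section{Introduction}
\label{sec::intro}

A basic task in learning theory is to bound the generalization error of an algorithm $P_{W|S}$ by the information that its output $W$ carries about the training set $S=(Z_1,\ldots,Z_n)$. The prototype~\cite{russo,xu} is
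\begin{equation}
\big|\E[\mathrm{gen}(S,W)]\big|\le\sqrt{2I(S;W)/n}
\label{eq::xu}
\end{equation}
for $1$-sub-Gaussian losses. Since $I(S;W)$ is often large, the bound is usually applied to a surrogate of $W$: a Gaussian perturbation~\cite{neu}, a lossy compression~\cite{sefidgaran22}, or a chain of increasingly accurate compressions~\cite{asadi,zhou,chu}. One may also condition on a super-sample, which gives the conditional mutual information (CMI) framework~\cite{steinke}.

Liu, Fan and G\"und\"uz~\cite{lfg} recently derived a large family of such bounds from the data processing inequality (DPI). They showed that the DPI is optimal for the step from an $f$-divergence to the probability of an event. They asked how their framework relates to compressibility~\cite{sefidgaran22} and to the decorrelation lemma behind chaining~\cite{chu}, and left open how tight the resulting bounds are for given algorithms.

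The optimality in~\cite{lfg} concerns the last step of the argument. The first step, which is the decision to measure information at all, might lose far more. The generalization error is a sum of terms that each involve one sample, whereas mutual information counts every joint dependence on the samples. This leads to the question of this paper:
\begin{center}
\emph{If a given algorithm generalizes, must it have a surrogate that carries little information?}
\end{center}

For one fixed loss the answer is no. A constant loss is a trivial counterexample, and natural obstructions are known~\cite{bassily,haghifam,attias}. However, a chained bound uses the loss only through the size of its increments, so it holds for a whole class of losses at once. Its fair benchmark is the worst loss in that class. The closest tightness theorem that we know, due to J.~Liu~\cite{jliu}, maximizes over all couplings of a Gaussian process with an index of prescribed law. In learning terms, it replaces the algorithm by the worst one with the same output distribution.

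In this work we keep the algorithm fixed and use only additive generalization errors. We show that the answer is yes, provided that the algorithm generalizes for all mean-square Lipschitz losses, also after some of the samples have been frozen. Further related work is discussed in Appendix~\ref{app::related}.

\section{Our Contribution}
\label{sec::contribution}

We begin with the main tool, explain how it is used, and then list the results.

The tool says that if no Lipschitz function of $W$ correlates with a signal $v(W)$, then a small random displacement of $W$ erases the signal while preserving the law of $W$.

\begin{lemma}
\label{lem::diffusion}
Let $W$ have law $\nu$ with finite support $\mathcal T\subset\R^d$. Let $v$ map $\mathcal T$ into a finite-dimensional Hilbert space $\mathcal H$, with $\E[v(W)]=0$, and put
\[
G:=\max\big\{\E\langle\phi(W),v(W)\rangle:\ \phi:\mathcal T\to\mathcal H\text{ is $1$-Lipschitz}\big\}.
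\]
For every $t>0$ there is a Markov kernel from $W$ to $W'$ such that $W'\sim\nu$ and
\begin{equation}
\E\|W-W'\|^2\le 2tG,\qquad \E\big\|\E[v(W)\mid W']\big\|^2\le \frac{G}{2et}.
\label{eq::diffusion}
\end{equation}
\end{lemma}

\begin{proof}
The objective is linear and is unchanged by adding a constant to $\phi$, so a maximizer $\phi$ exists. The constraints $\|\phi(u)-\phi(w)\|^2\le\|u-w\|^2$, $u\ne w$, are convex, and the zero function satisfies them strictly. The Karush--Kuhn--Tucker conditions give multipliers $c(u,w)=c(w,u)\ge0$, vanishing unless the corresponding constraint is tight, such that
\[
v=\mathcal L\phi,\qquad\text{where}\quad(\mathcal L\psi)(u):=\frac1{\nu(u)}\sum_{w\ne u}c(u,w)\big(\psi(u)-\psi(w)\big).
\]
The operator $\mathcal L$ acts coordinatewise on vector-valued functions. It is self-adjoint on $L^2(\nu)$, and
$\langle\psi,\mathcal L\psi\rangle_\nu=\sum_{\{u,w\}}c(u,w)\|\psi(u)-\psi(w)\|^2$.
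Because only tight constraints contribute,
\[
G=\langle\phi,\mathcal L\phi\rangle_\nu=\langle\mathrm{id},\mathcal L\,\mathrm{id}\rangle_\nu .
\]
Draw $W'$ from $W$ by the $\nu$-reversible Markov kernel $e^{-t\mathcal L}$. Since $1-e^{-t\lambda}\le t\lambda$,
\[
\E\|W-W'\|^2=2\langle\mathrm{id},(I-e^{-t\mathcal L})\,\mathrm{id}\rangle_\nu\le2tG.
\]
By reversibility, $\E[v(W)\mid W']=(e^{-t\mathcal L}v)(W')$. Its mean square is $\langle\phi,\mathcal L^2e^{-2t\mathcal L}\phi\rangle_\nu$, which is at most $G\sup_{\lambda\ge0}\lambda e^{-2t\lambda}=G/(2et)$.
\end{proof}

In our application, $G$ is a worst-case generalization error, and $v$ records what $W$ says about \emph{single} samples. To control the \emph{total} information, we reveal a random subset of the samples and use Lemma~\ref{lem::diffusion} to erase the signal about the hidden ones. The signal about the revealed samples is untouched. If that signal were strong, the displaced output would show which samples had been revealed. But it is close to the original output, which is independent of that choice, so after Gaussian noise it cannot show much. Hence the signal was weak. The chain rule adds these signals up to the total information.

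We obtain the following results.

\paragraph{A converse to the mutual information bound}
For every randomized algorithm with independent samples and integrable Euclidean output, Theorem~\ref{thm::main} bounds the information in the Gaussian surrogate $W+\sigma N$ by worst-case generalization errors on subsamples. The bound depends neither on the dimension nor on the alphabets.

\paragraph{Applications}
\begin{itemize}
\item \textbf{Compressibility.} A deterministic algorithm for which these errors are small has a compressible output (Theorem~\ref{thm::compress}). This reverses the direction of the compressibility bounds.
\item \textbf{Tightness of CMI bounds.} For every deterministic algorithm, generalization and compressibility agree within a factor $O(\log n)$, when both are maximized over frozen selection bits. The chained bound is tight within $O(\log^2n)$ (Theorem~\ref{thm::equiv}). The factor $\log n$ is optimal in both directions (Theorem~\ref{thm::sharp}).
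\item \textbf{Data Memorization.} Under the same hypothesis, the compressed model withstands every attempt to recover the selection bits, including attacks that are neither additive nor Lipschitz (Corollary~\ref{cor::mem}).
\end{itemize}

\paragraph{Notation}
Logarithms are natural unless a base is shown, and $h_2$ is the binary entropy function. We write $\|\cdot\|$ for a Euclidean norm and $S_B:=(Z_i)_{i\in B}$. The vector $N\sim\mathcal N(0,I_d)$ is independent of all other variables. We put
\[
\mathcal D_n:=\{1,2,4,\ldots\}\cap[n],\qquad L:=|\mathcal D_n|=\lfloor\log_2n\rfloor+1 .
\]
The letters $c$ and $c'$, without arguments, denote positive universal constants.

\section{Information Measures and Losses}
\label{sec::measures}

Besides $\KL$ we use
\[
H^2(P;Q):=\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2,\qquad \chi^2(P\Vert Q):=\int\Big(\frac{\mathrm dP}{\mathrm dQ}-1\Big)^2\mathrm dQ .
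\]
All three satisfy the DPI, and $H^2\le\KL$; see~\cite{pw}.

\begin{definition}
The \emph{rate--distortion function} of a random vector $W$ is
\[
R(\epsilon):=\inf\big\{I(W;\hat W):\ \E\|W-\hat W\|^2\le\epsilon^2\big\}.
\]
\end{definition}

Let $Z_i\sim P_i$, $i\in[n]$, be independent samples in standard Borel spaces, and let $W\in\R^d$ be drawn from $P_{W|S}$.

\begin{definition}
\label{def::loss}
Let $\emptyset\ne B\subseteq[n]$. An \emph{admissible loss for $B$} is a family of functions $\ell_i(w,z)$, $i\in B$, square-integrable in $z$, which may also depend on the \emph{frozen} samples $S_{B^c}$. They are jointly measurable and satisfy, for all values of the frozen samples,
\begin{equation}
\frac1{|B|}\sum_{i\in B}\mathrm{Var}_{Z\sim P_i}\big[\ell_i(u,Z)-\ell_i(w,Z)\big]\le\|u-w\|^2,\qquad u,w\in\R^d.
\label{eq::admissible}
\end{equation}
The generalization error on $B$ is
\[
\mathrm{gen}_B:=\frac1{|B|}\sum_{i\in B}\Big(\E_{Z\sim P_i}[\ell_i(W,Z)]-\ell_i(W,Z_i)\Big).
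\]
Let $g_B$ be the supremum of $\E[\mathrm{gen}_B]$ over admissible losses for which $\mathrm{gen}_B$ is integrable. Let $g_r$ be the average of $g_B$ over all $B$ of size $r$, and put
\begin{equation}
\Gamma:=\sum_{r\in\mathcal D_n}\sqrt r\,g_r .
\label{eq::Gamma}
\end{equation}
\end{definition}

Condition~\eqref{eq::admissible} is the usual $L^2$ increment condition of empirical process theory. Suppose the samples are i.i.d.\ and the algorithm is symmetric. Then averaging over $i$ shows that a single loss $\ell$ suffices. In that case $g_n$ is the ordinary worst-case generalization error, and $g_r$ is the error on the last $r$ samples for a loss chosen after seeing the first $n-r$.

\section{A Converse to the Mutual Information Bound}
\label{sec::converse}

\begin{theorem}
\label{thm::main}
Let $Z_1,\ldots,Z_n$ be independent, and let $P_{W|S}$ be any algorithm with $W\in\R^d$ and $\E\|W\|<\infty$. For every $\sigma>0$,
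\begin{equation}
I(S;W+\sigma N)\le\frac{23\,\Gamma}{\sigma}.
\label{eq::main}
\end{equation}
\end{theorem}

{\renewcommand{\proofname}{Proof Sketch}%
\begin{proof}
Reveal the samples in a random order and expand the mutual information by the chain rule. Consider the steps that reduce the number of hidden samples from $2r$ to $r$. Apply Lemma~\ref{lem::diffusion} at the end of these steps, where the average of $G$ is at most $G_r:=\sqrt r\,g_r$. The vector $W'+\sigma N$ carries $O(G_r/t)$ information, in the $\chi^2$ sense and summed over samples, about the individual hidden samples. It carries at most $tG_r/\sigma^2$ nats about the order of revelation. A change of measure from the revealed samples to the hidden ones bounds the contribution of these steps by the two errors. Taking $t$ of order $\sigma$ gives $O(G_r/\sigma)$. The complete proof is in Appendix~\ref{app::main}.
\end{proof}}

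For deterministic algorithms, the noise can be removed again by conditional expectation.

\begin{theorem}
\label{thm::compress}
Suppose in addition that $W$ is a function of $S$ with $\E\|W\|^2<\infty$. For every $\epsilon>0$ there is a randomized function $\hat W$ of $W$ such that
\[
\E\|W-\hat W\|^2\le\epsilon^2,\qquad I(S;\hat W)\le\frac{1058\,\Gamma^2}{\epsilon^2}.
\]
In particular, $\epsilon\sqrt{R(\epsilon)}\le33\,\Gamma$.
\end{theorem}

\begin{proof}
If $\Gamma=0$, then $W$ is constant by~\eqref{eq::main}. If $\Gamma=\infty$, take $\hat W=W$. Otherwise put
\[
\sigma:=\frac{\epsilon^2}{46\,\Gamma},\qquad Y:=W+\sigma N,\qquad\hat W:=\E[W\mid Y].
\]
Let $m(s):=\E\|W-\E[W\mid \sqrt s\,W+N]\|^2$, which is nonincreasing in $s$. The I-MMSE identity~\cite{gsv} states that $I(W;Y)=\frac12\int_0^{1/\sigma^2}m(s)\,\mathrm ds$. Since $W$ is a function of $S$, we have $I(W;Y)=I(S;Y)$. Therefore
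\[
\E\|W-\hat W\|^2\le2\sigma^2I(S;Y)\le46\,\sigma\Gamma=\epsilon^2 .
\]
Finally, $I(W;\hat W)=I(S;\hat W)\le23\,\Gamma/\sigma=1058\,\Gamma^2/\epsilon^2$.
\end{proof}

\subsection{Discussions}

The power $1/\sigma$ in~\eqref{eq::main} is essential. The elementary bound $I(S;W+\sigma N)\le\E\|W-\E W\|^2/(2\sigma^2)$ gives nothing in the proof of Theorem~\ref{thm::compress}, because the factors $\sigma^2$ cancel.

Theorem~\ref{thm::main} cannot be improved by more than a constant factor in general. For $W=S$ uniform on $\{\pm1\}^n$ we have $\sqrt r\,g_r=r$, so both sides of~\eqref{eq::main} are of order $n$ at $\sigma=1$. Theorem~\ref{thm::sharp} below shows that the sum in~\eqref{eq::Gamma} cannot be replaced by a constant times its largest term.

For deterministic algorithms on continuous data, $g_r$ can be infinite, especially for small $r$. The reason is that~\eqref{eq::admissible} does not restrict a loss on null sets. Theorems~\ref{thm::main} and~\ref{thm::compress} then give no information. This difficulty disappears in the CMI framework, to which we now turn.

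\section{Tightness of Generalization Bounds via Conditional Mutual Information}
\label{sec::CMI}

Fix a super-sample of $n$ pairs $(z_{i,+},z_{i,-})$. Let $X$ be uniform on $\{\pm1\}^n$, and train on $(z_{i,X_i})_{i\in[n]}$. For a loss $\ell$, put $\Delta_i(w):=\ell(w,z_{i,-})-\ell(w,z_{i,+})$. The test loss minus the training loss equals $\frac1n\sum_iX_i\Delta_i(W)$. If the $2n$ points are distinct, every $\Delta$ arises from some loss.

A \emph{subcube} $C$ is obtained by choosing a nonempty set $B\subseteq[n]$ of free bits and freezing the values of the others. Write $\E_C$ for expectation when $X$ is uniform on $C$, and $R_C$ for the rate--distortion function of $W$ in that case.

\begin{definition}
\label{def::three}
Let
\[
\Gen(C):=\sup_\Delta\ \frac1n\,\E_C\Big[\sum_{i\in B}X_i\Delta_i(W)\Big],
\]
where the supremum is over all $\Delta$ with $\frac1n\sum_{i\in B}(\Delta_i(u)-\Delta_i(w))^2\le\|u-w\|^2$ for $u,w\in\R^d$. Define
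\[
\Gen:=\max_C\Gen(C),\qquad
\Comp:=\max_C\ \sup_{\epsilon>0}\ \epsilon\sqrt{\frac{R_C(\epsilon)}n},\qquad
\Chain:=\max_C\int_0^\infty\!\sqrt{\frac{R_C(\epsilon)}n}\,\mathrm d\epsilon .
\]
\end{definition}

Up to a factor of two, $\Gen(C)$ is the ordinary worst-case generalization error when the $i$th sample is uniform on its pair for $i\in B$ and constant for $i\notin B$. The quantity $\Comp$ is the least $\kappa$ such that, on every subcube and for every $\epsilon$, accuracy $\epsilon$ costs at most $n\kappa^2/\epsilon^2$ nats. The quantity $\Chain$ is the chained CMI bound in rate--distortion form.

The Euclidean assumption is no restriction in this framework. Given any hypothesis space and any loss $\ell^0$, replace the hypothesis by its vector of loss differences $\Delta^0(W)/\sqrt n\in\R^n$. Then $\ell^0$ is among the competing losses, which are the losses whose increments are dominated by those of $\ell^0$.

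To apply Theorem~\ref{thm::main}, regard the bits $X_i$ as the samples. A centered function of $X_i$ is a multiple of $X_i$. Hence $\sqrt{|B|}\,g_B$ is the average of $\sqrt n\,\Gen(C)$ over the subcubes with free set $B$, and
\begin{equation}
\Gamma\le L\sqrt n\,\Gen .
\label{eq::GammaGen}
\end{equation}
The same bound holds when $X$ is restricted to any subcube. In particular, every randomized algorithm with integrable output satisfies
\begin{equation}
I(X;W+\sigma N)\le 23\,L\sqrt n\,\Gen/\sigma .
\label{eq::cmi}
\end{equation}
For deterministic algorithms we obtain an equivalence.

\begin{theorem}
\label{thm::equiv}
For every super-sample and every deterministic algorithm with output in $\R^d$,
\begin{equation}
\frac{\Gen}{17}\ \le\ \Chain\ \le\ 3L\,\Comp\ \le\ 99L^2\,\Gen .
\label{eq::equiv}
\end{equation}
In particular, $\Gen/(51L)\le\Comp\le33L\,\Gen$.
\end{theorem}

The proof is in Appendix~\ref{app::equiv}. The first inequality in~\eqref{eq::equiv} is a known chaining bound~\cite{asadi,zhou,jliu}, and the second is elementary. The third is the converse. Thus a deterministic algorithm can generalize in the sense of Definition~\ref{def::three} only for reasons that compression and chaining detect, up to logarithmic factors. For a randomized algorithm, the theorem applies to each value of its random seed.

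\begin{theorem}
\label{thm::sharp}
For every $n\ge2^{12}$ there are deterministic algorithms with $0<\Gen<\infty$ such that, respectively,
\[
\text{(a)}\quad\Chain\ge\Comp\ge c\,\Gen\,\log n,\qquad\qquad\text{(b)}\quad\Gen\ge c\,\Comp\,\log n .
\]
\end{theorem}

The two structural assumptions cannot simply be dropped either.

\begin{proposition}
\label{prop::necessary}
Let $n$ be even.
\begin{enumerate}
\item[(a)] Some deterministic algorithm with $\|W\|=1$ has $\Gen(C)=0$ on the full cube $C$, while $R_C(\epsilon)\ge n(1-\epsilon^2)/4$.
\item[(b)] Give the hypothesis space the $\ell_1$ norm, in both the Lipschitz condition and the distortion. Then some deterministic algorithm has $\Gen\le1/\sqrt n$ and $\Comp\ge c$.
\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app::sharp}.

\section{Data Memorization}
\label{sec::mem}

The memorization results in~\cite{sefidgaran25,lfg} assume that the CMI is small and conclude that the training set cannot be identified. Combined with the converse, the same change of measure starts from an assumption about generalization alone.

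\begin{corollary}
\label{cor::mem}
Fix a super-sample, a deterministic algorithm with output in $\R^d$, and $\epsilon>0$. There is a randomized function $\hat W$ of $W$ with $\E\|W-\hat W\|^2\le\epsilon^2$ and the following property. For every $\tau\in[0,1/2)$ and every estimator $\hat X$ computed from $\hat W$, the super-sample and independent randomness,
\[
\mathbf P\big(d_H(\hat X,X)\le\tau n\big)\le\frac{1058\,L^2\,\Gen^2/\epsilon^2+(\log2)/n}{\log2-h_2(\tau)},
\]
where $d_H$ is the Hamming distance.
\end{corollary}

\begin{proof}
Take $\hat W$ from Theorem~\ref{thm::compress} and use~\eqref{eq::GammaGen}. Let $P:=P_{X\hat X}$, $Q:=P_XP_{\hat X}$ and $E:=\{d_H(\hat X,X)\le\tau n\}$. The DPI for the indicator of $E$ gives~\cite{bassily,lfg}
\[
P(E)\le\frac{\KL(P\Vert Q)+\log2}{\log(1/Q(E))}.
\]
Here $\KL(P\Vert Q)\le I(X;\hat W)$ and $Q(E)\le e^{-n(\log2-h_2(\tau))}$.
\end{proof}

If $\Gen=o(1/\log n)$, the choice $\epsilon^2=L\,\Gen$ makes both the distortion and the recovery probability vanish for each fixed $\tau$. Conversely, suppose that for some fixed $\tau<1/2$, every compression at distortion $\epsilon$ permits recovery with constant probability. Then for large $n$, some additive Lipschitz loss overfits by $\Omega(\epsilon/\log n)$ on some subcube.

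\section{Concluding Remarks and Limitations}

Additive Lipschitz tests on subsamples control the total information in a perturbed output. For deterministic algorithms in the CMI framework, this makes generalization, compressibility and the chained bound equivalent up to logarithmic factors, in the worst case over subcubes.

The converse concerns the worst admissible loss. That loss depends on the algorithm and the distribution, and need not be convex or uniformly bounded. The results therefore do not assert that information-theoretic bounds are tight for a prescribed loss. The compression depends on the law of $W$, and we do not claim that it can be computed efficiently.

Three questions remain. The largest possible ratio $\Chain/\Gen$ lies between orders $\log n$ and $\log^2n$. For randomized algorithms we bound the information after Gaussian noise, but we obtain low distortion only after fixing the seed. Finally, our hypothesis is in expectation, and we do not know a converse for the high-probability bounds of~\cite{lfg}.

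\appendices

\section{More on Related Work}
\label{app::related}

\paragraph{Tightness results}
Sudakov's minoration and Talagrand's majorizing measure theorem~\cite{talagrand} are converses to chaining for the supremum of a Gaussian process. J.~Liu~\cite{jliu} showed that the rate--distortion integral is sharp for each prescribed law of the index, after maximizing over its coupling with the process. Theorem~\ref{thm::compress} has the form of Sudakov's inequality, but the coupling is dictated by the algorithm and the process is a sum over samples. It is also known that mutual information bounds are attained by particular algorithms~\cite{rodriguez}, and that a learnable problem admits an approximate sample compression scheme~\cite{david}. We know of no earlier result that bounds the total information of an arbitrary given algorithm by its additive generalization errors for Lipschitz losses.

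\paragraph{Limitations of information-theoretic bounds}
The lower bounds in~\cite{bassily,haghifam,attias,yueksel} show that the information in the output, or in particular surrogates, can be large while the generalization error for the given loss is small. They are consistent with our results, which use a larger class of losses and allow freezing. Sefidgaran, Nadjahi and Zaidi~\cite{sefidgaran25} used random projection and quantization to overcome several of these examples and to remove memorization. Their distortion is the change in the expected generalization error of a given loss. Ours is the mean-square distance between hypotheses.

\paragraph{Techniques}
The duality in Lemma~\ref{lem::diffusion} is of the kind that links maximum variance unfolding to the fastest mixing Markov process~\cite{sun}. The displacement estimate is Ball's Markov type $2$ inequality for Hilbert space~\cite{ball}. The quantity $G$ is a Kantorovich norm of a vector measure, as studied in~\cite{ciosmak}. Conditioning on a random subset of the training set appears in~\cite{negrea}, and applying the chain rule along randomly revealed coordinates is familiar from the pinning lemma~\cite{montanari}. Lemma~\ref{lem::interp} below is in the spirit of real interpolation. We use Kirszbraun's theorem~\cite{kirszbraun}: a $1$-Lipschitz map from a subset of one Euclidean space to another extends to a $1$-Lipschitz map on the whole space.

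\section{Proof of Theorem~\ref{thm::main}}
\label{app::main}

\subsection{Two Divergence Inequalities}

\begin{lemma}
\label{lem::mixture}
If $\mathsf M=(1-\theta)\mathsf P+\theta\mathsf R$ with $\theta\in[\frac12,1]$, then $H^2(\mathsf P;\mathsf R)\le\frac{16}3\KL(\mathsf P\Vert\mathsf M)$.
\end{lemma}

\begin{proof}
Let $p$ and $\rho$ be densities of $\mathsf P$ and $\mathsf R$. The standard inequality $x\log x-x+1\ge3(x-1)^2/(2(x+2))$ gives
\[
\KL(\mathsf P\Vert\mathsf M)\ge\frac32\int\frac{\theta^2(p-\rho)^2}{(3-2\theta)p+2\theta\rho}.
\]
The denominator is at most $2(\sqrt p+\sqrt\rho)^2$, and $\theta^2\ge\frac14$.
\end{proof}

\begin{lemma}
\label{lem::interp}
Let $\mathsf P_j\ll\mathsf Q_j$ be finitely many pairs of probability measures, and let $\alpha,\beta\ge0$. Suppose that for every $t>0$ there are probability measures $\mathsf R_j\ll\mathsf Q_j$ with
\[
\sum_jH^2(\mathsf P_j;\mathsf R_j)\le\alpha t,\qquad\sum_j\chi^2(\mathsf R_j\Vert\mathsf Q_j)\le\frac\beta t .
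\]
Then $\sum_j\KL(\mathsf P_j\Vert\mathsf Q_j)\le16\sqrt{\alpha\beta}$.
\end{lemma}

\begin{proof}
For $x\ge0$ and $u>0$, put $M:=\max\{x,1\}$ and
\[
\psi_u(x):=\frac{u(x-1)^2}{1+4Mu^2}.
\]
We first claim that for every $y\ge0$,
\begin{equation}
\psi_u(x)\le\frac{(\sqrt x-\sqrt y)^2}u+u(y-1)^2 .
\label{eq::pointwise}
\end{equation}
Projecting $y$ onto the interval between $1$ and $x$ does not increase either term, so assume that $y$ lies in this interval. Then $|x-1|\le2\sqrt M\,|\sqrt x-\sqrt y|+|y-1|$. By Cauchy--Schwarz, $(x-1)^2$ is at most $4Mu+1/u$ times the right side of~\eqref{eq::pointwise}. This proves the claim.

Apply~\eqref{eq::pointwise} to $x=\mathrm d\mathsf P_j/\mathrm d\mathsf Q_j$ and $y=\mathrm d\mathsf R_j/\mathrm d\mathsf Q_j$, integrate, and sum over $j$. The left side does not depend on $t$, so for every $u>0$,
\begin{equation}
\sum_j\int\psi_u\Big(\frac{\mathrm d\mathsf P_j}{\mathrm d\mathsf Q_j}\Big)\mathrm d\mathsf Q_j\le\inf_{t>0}\Big(\frac{\alpha t}u+\frac{u\beta}t\Big)=2\sqrt{\alpha\beta}.
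\label{eq::psi}
\end{equation}
Next we claim that
\[
x\log x-x+1\le(x-1)^2\,\frac{\log(1+4M)}M=8\int_0^1\psi_u(x)\,\mathrm du .
\]
For $x\le1$, the left side is at most $(x-1)^2$, and $\log5>1$. For $x>1$, it is at most $(x-1)\log x$, and $x\log x/(x-1)\le\log x+1\le\log(1+4x)$. Integrating~\eqref{eq::psi} over $u\in(0,1)$ finishes the proof.
\end{proof}

\subsection{The Coupling}

Until Appendix~\ref{app::general}, assume that each $Z_i$ and $W$ take finitely many values. Discard the null atoms of each $P_i$, and put $Y:=W+\sigma N$.

Let $\pi$ be a uniform permutation of $[n]$, independent of $(S,W,N)$. Define
\[
O_j:=(\pi_j,Z_{\pi_j}),\qquad F_j:=(O_1,\ldots,O_j),\qquad I_j:=I(O_j;Y\mid F_{j-1}).
\]
Since $F_n$ is equivalent to $(\pi,S)$, the chain rule gives
\begin{equation}
I(S;Y)=\sum_{j=1}^nI_j .
\label{eq::chainrule}
\end{equation}

Fix $r\in\mathcal D_n$ and $t>0$, and put $m:=n-r$ and $G_r:=\sqrt r\,g_r$. For each $B$ of size $r$ and each value $s$ of $S_{B^c}$, apply Lemma~\ref{lem::diffusion} to the law of $W$ given $S_{B^c}=s$. Take $\mathcal H:=\bigoplus_{i\in B}L_0^2(P_i)$, where $L^2_0$ denotes the centered functions, and
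\[
v_i(w)(z):=\frac{\mathbf P(Z_i=z\mid W=w,\,S_{B^c}=s)}{P_i(z)}-1 .
\]
The conditional mean of $v(W)$ is zero because the samples are independent. Call the resulting maximum $G(B,s)$.

For a maximizer $\phi$, the objective equals $\E[\sum_{i\in B}\phi_i(W)(Z_i)\mid S_{B^c}=s]$. Extend $\phi$ to $\R^d$ by Kirszbraun's theorem. Then $\ell_i(w,z):=-\sqrt r\,\phi_i(w)(z)$ is admissible for $B$, and its generalization error is $r^{-1/2}\sum_{i\in B}\phi_i(W)(Z_i)$. Hence
\[
\E[G(B,S_{B^c})]\le\sqrt r\,g_B .
\]

Now let $B:=\{\pi_{m+1},\ldots,\pi_n\}$. Given $(\pi,S,W)$, draw $W'$ from $W$ using the kernel that belongs to $(B,S_{B^c})$, and put $Y':=W'+\sigma N$. We record four properties.

\begin{enumerate}
\item[(P1)] The law of $(S,W,W',N,\pi)$ is unchanged when the first $m$ positions of $\pi$ are permuted among themselves, and likewise for the last $r$ positions. This holds because the kernel depends on $\pi$ only through $B$.

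\item[(P2)] The triples $(F_m,\pi_n,Y')$ and $(F_m,\pi_n,Y)$ have the same law. This holds because the kernel preserves the law of $W$ given $(F_m,\pi_n)$.

\item[(P3)] Averaging the first bound in~\eqref{eq::diffusion} gives $\E\|W-W'\|^2\le2tG_r$.

\item[(P4)] Given $\pi_n$, let $Z'\sim P_{\pi_n}$ be independent of everything else. Then
\[
\chi^2\big(P_{F_m,Y',\pi_n,Z_{\pi_n}}\,\big\Vert\,P_{F_m,Y',\pi_n,Z'}\big)\le\frac{G_r}{2etr}.
\]
\end{enumerate}
To check (P4), note that $W'$ is independent of $S$ given $(W,F_m)$. So for $i\in B$, the function $\E[v_i(W)\mid W',F_m]$ is the density of $P_{Z_i|W',F_m}$ with respect to $P_i$, minus one. The second bound in~\eqref{eq::diffusion} therefore gives
\[
\E\sum_{i\in B}\chi^2\big(P_{Z_i|W',F_m}\Vert P_i\big)\le\frac{G_r}{2et}.
\]
Given $(F_m,W',S)$, the index $\pi_n$ is uniform on $B$. This proves (P4) with $W'$ in place of $Y'$, and the DPI gives (P4).

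\subsection{One Block of the Chain Rule}

Suppose $r<n$, and let $\mathcal J_r:=\{j\in[n]:r<n-j+1\le2r\}$. This set has at most $r$ elements, and all of them are at most $m$. We show that
\begin{equation}
\sum_{j\in\mathcal J_r}I_j\le\frac{16\,G_r}\sigma .
\label{eq::block}
\end{equation}

For $j\in\mathcal J_r$, consider the three laws
\begin{align*}
\mathsf P_j&:=\mathrm{Law}(F_{j-1},Y',\pi_j,Z_{\pi_j}),\\
\mathsf R_j&:=\mathrm{Law}(F_{j-1},Y',\pi_n,Z_{\pi_n}),\\
\mathsf Q_j&:=\mathrm{Law}(F_{j-1},Y',\pi_n,Z').
\end{align*}
They describe a revealed sample, a hidden sample and a fresh sample.

By (P2), we may replace $Y'$ by $Y$ in $\mathsf P_j$ and $\mathsf Q_j$. In particular, these two laws do not depend on $t$. Under $\mathsf Q_j$, given the first two components, the index is uniform among those not in $F_{j-1}$, and the sample is fresh. This is exactly the law of $O_j$ given $F_{j-1}$. Therefore
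\begin{equation}
I_j=\KL(\mathsf P_j\Vert\mathsf Q_j).
\label{eq::Ij}
\end{equation}
By (P4) and the DPI,
\begin{equation}
\sum_{j\in\mathcal J_r}\chi^2(\mathsf R_j\Vert\mathsf Q_j)\le\frac{G_r}{2et}.
\label{eq::hidden}
\end{equation}

It remains to compare $\mathsf P_j$ with $\mathsf R_j$. Let $k$ be uniform on $\{j,\ldots,n\}$ and independent of everything else, and let $\mathsf M_j:=\mathrm{Law}(F_{j-1},Y',\pi_k,Z_{\pi_k})$. By (P1),
\[
\mathsf M_j=(1-\theta_j)\mathsf P_j+\theta_j\mathsf R_j,\qquad\theta_j:=\frac r{n-j+1}\in\big[\tfrac12,1\big).
\]
Given $(S,F_{j-1},Y')$, the index $\pi_k$ is uniform among those not in $F_{j-1}$. This is also the law of $\pi_j$ given $(S,F_{j-1})$ alone. Apply the DPI to the map that reads one record of $S$ at the given index and discards the rest of $S$. We obtain
\[
\KL(\mathsf P_j\Vert\mathsf M_j)\le\KL\big(P_{S,F_{j-1},Y',\pi_j}\,\big\Vert\,P_{S,F_{j-1},Y',\pi_k}\big)=I(\pi_j;Y'\mid S,\pi_1,\ldots,\pi_{j-1}).
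\]
By the chain rule and the independence of $\pi$ from $(S,W)$,
\[
\sum_{j\in\mathcal J_r}\KL(\mathsf P_j\Vert\mathsf M_j)\le I(\pi;Y'\mid S)\le I(\pi;Y'\mid S,W)\le\frac{\E\|W'-W\|^2}{2\sigma^2}.
\]
The last step uses $\mathcal N(W,\sigma^2I_d)$ as the reference law for $Y'$, together with convexity of $\KL$. Now (P3) and Lemma~\ref{lem::mixture} give
\begin{equation}
\sum_{j\in\mathcal J_r}H^2(\mathsf P_j;\mathsf R_j)\le\frac{16\,G_r}{3\sigma^2}\,t .
\label{eq::revealed}
\end{equation}
Inequalities~\eqref{eq::hidden} and~\eqref{eq::revealed} hold for every $t>0$. By Lemma~\ref{lem::interp} and~\eqref{eq::Ij}, the left side of~\eqref{eq::block} is at most $16\sqrt{8/(3e)}\;G_r/\sigma$. Since $8<3e$, this proves~\eqref{eq::block}.

\subsection{The Last Sample}

Use the coupling with $r=1$, and put
\[
\mathsf P:=\mathrm{Law}(F_{n-1},Y,O_n),\quad\mathsf R:=\mathrm{Law}(F_{n-1},Y',O_n),\quad\mathsf Q:=\mathrm{Law}(F_{n-1},Y,\pi_n,Z').
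\]
Then $I_n=\KL(\mathsf P\Vert\mathsf Q)$. By (P2) and (P4), $\chi^2(\mathsf R\Vert\mathsf Q)\le G_1/(2et)$. Conditioning on $(F_n,W,W')$ and using (P3) gives
\[
H^2(\mathsf P;\mathsf R)\le\KL(\mathsf R\Vert\mathsf P)\le\frac{\E\|W'-W\|^2}{2\sigma^2}\le\frac{tG_1}{\sigma^2}.
\]
Lemma~\ref{lem::interp} yields $I_n\le16\,G_1/(\sigma\sqrt{2e})\le7\,G_1/\sigma$.

The sets $\mathcal J_r$, for $r\in\mathcal D_n$ with $r<n$, partition $[n-1]$. So~\eqref{eq::chainrule} and~\eqref{eq::block} give
\[
I(S;Y)\le\frac1\sigma\Big(7\,G_1+16\sum_{r\in\mathcal D_n,\ r<n}G_r\Big)\le\frac{23\,\Gamma}\sigma .
\]

\subsection{General Alphabets}
\label{app::general}

First keep the data alphabets finite and let $W$ be any integrable vector. Choose finite-valued functions $W^{(k)}$ of $W$ with $\E\|W-W^{(k)}\|\to0$. Centering a loss in $z$ changes neither~\eqref{eq::admissible} nor $\mathrm{gen}_B$. A centered admissible loss satisfies
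\[
|\ell_i(u,z)-\ell_i(w,z)|\le\sqrt{n/p_{\min}}\;\|u-w\|,
\]
where $p_{\min}$ is the smallest atom of the $P_i$. Hence the value of $\Gamma$ for $W^{(k)}$ converges to its value for $W$. The pairs $(S,W^{(k)}+\sigma N)$ converge weakly to $(S,Y)$, and mutual information is weakly lower semicontinuous~\cite{pw}. This proves~\eqref{eq::main} in this case.

For general data, replace each $Z_i$ by a finite-valued function $\bar Z_i$ of it, and consider the algorithm $P_{W|\bar S}$. Every loss that is admissible for $\bar S$ is also admissible for $S$, with the same integrable generalization error. Thus $I(\bar S;Y)\le23\,\Gamma/\sigma$. The supremum of $I(\bar S;Y)$ over such quantizations is $I(S;Y)$~\cite{pw}. This completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm::equiv}}
\label{app::equiv}

Write $W=f(X)$. Rescaling $\Delta$ shows that
\begin{equation}
\sqrt n\,\Gen(C)=\sup\big\{\E_C\langle\phi(W),X_B\rangle:\ \phi:\R^d\to\R^B\text{ is $1$-Lipschitz}\big\}.
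\label{eq::GenPhi}
\end{equation}
By Pinsker's inequality and the independence of the bits, every random variable $U$ satisfies
\begin{equation}
\E_C\big\|\E_C[X_B\mid U]\big\|^2\le2\sum_{i\in B}I(X_i;U)\le2I(X_B;U).
\label{eq::levelone}
\end{equation}

\subsection{The Converse}

Apply Theorem~\ref{thm::compress} to the free bits of a subcube $C$, and use~\eqref{eq::GammaGen}. This gives $\epsilon\sqrt{R_C(\epsilon)}\le33L\sqrt n\,\Gen$ for every $\epsilon>0$. Hence $\Comp\le33L\,\Gen$.

\subsection{From Compressibility to Chaining}

Let $C$ be an edge of the cube whose two outputs are at distance $2a>0$. If $\E_C\|W-\hat W\|^2\le\epsilon^2$, then the variance of $\E_C[W\mid\hat W]$ is at least $a^2-\epsilon^2$. By~\eqref{eq::levelone}, it is at most $2a^2I(W;\hat W)$. Thus $R_C(a/\sqrt2)\ge1/4$, and so $a\le3\sqrt n\,\Comp$.

The Poincar\'e inequality on the cube now gives $\E_C\|W-\E_CW\|^2\le9n^2\,\Comp^2$ on every subcube. Therefore $R_C(\epsilon)=0$ for $\epsilon\ge3n\,\Comp$. Also $R_C\le n\log2$. Splitting the integral at $\epsilon=\Comp$ yields
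\[
\Chain\le\Comp\,\big(1+\log(3n)\big)\le3L\,\Comp .
\]

\subsection{The Chaining Bound}

We include the standard argument to obtain the constant. Fix $C$ and a $1$-Lipschitz map $\phi$. For $k\in\mathbb Z$, let $\epsilon_k$ be the least root-mean-square distortion achievable with $I(W;\hat W)\le2^k$. It is attained by some $\hat W_k$, because $W$ takes finitely many values. Draw the $\hat W_k$ from $W$, conditionally independently given $X$. Then $I(X_B;\hat W_k,\hat W_{k-1})\le3\cdot2^{k-1}$.

By Cauchy--Schwarz, \eqref{eq::levelone} and $\epsilon_k\le\epsilon_{k-1}$,
\[
\E_C\big\langle\phi(\hat W_k)-\phi(\hat W_{k-1}),X_B\big\rangle\le2\epsilon_{k-1}\sqrt{3\cdot2^k}.
\]
For large $k$ we have $\hat W_k=W$. The $\epsilon_k$ are bounded, so the same reasoning shows that $\E_C\langle\phi(\hat W_k),X_B\rangle\to0$ as $k\to-\infty$. Since $\epsilon_k>\epsilon$ implies $R_C(\epsilon)\ge2^k$, summing over $k$ gives
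\[
\E_C\langle\phi(W),X_B\rangle\le2\sqrt6\sum_k2^{k/2}\epsilon_k=2\sqrt6\int_0^\infty\!\sum_{k:\,\epsilon_k>\epsilon}2^{k/2}\,\mathrm d\epsilon\le\frac{2\sqrt6}{1-2^{-1/2}}\int_0^\infty\!\sqrt{R_C(\epsilon)}\,\mathrm d\epsilon .
\]
The constant is less than $17$, so~\eqref{eq::GenPhi} gives $\Gen\le17\,\Chain$. \hfill$\square$

\section{Proofs of Theorem~\ref{thm::sharp} and Proposition~\ref{prop::necessary}}
\label{app::sharp}

\subsection{Proof of Theorem~\ref{thm::sharp}(a)}

Let $q:=\lfloor\frac12\log_2n\rfloor\ge6$, and let $s(X)$ be the number of coordinates of $X$ equal to $+1$. The algorithm records this count at $q$ scales:
\[
W:=\Phi(s(X)),\qquad\Phi(s):=\big(e^{2\pi\mathrm i s/2^k}\big)_{k=1}^q\in\mathbb C^q=\R^{2q}.
\]
Here $\pi$ denotes the usual constant. For all integers $s$ and $a\ge0$,
\begin{equation}
\|\Phi(s+2^a)-\Phi(s)\|^2\le\sum_{l\ge1}(2\pi2^{-l})^2<16 .
\label{eq::dyadic}
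\end{equation}
We will use that a $\mathrm{Bin}(m,\frac12)$ distribution, $m\ge1$, is unimodal with largest atom at most $1/\sqrt m$.

\emph{The output is hard to compress.} Work on the full cube. The probabilities of two residue classes of $s(X)$ modulo $2^q$ differ by an alternating sum of a unimodal sequence. So they differ by at most $1/\sqrt n\le2^{-q}$, and each class has probability at most $2\cdot2^{-q}$.

Let $U$ be uniform modulo $2^q$. The residue of $U$ modulo $2^{k-1}$ determines the first $k-1$ complex coordinates of $\Phi(U)$. Given this residue, the $k$th coordinate is a fixed unit vector times a fair sign. Hence $\E e^{\langle y,\Phi(U)\rangle}\le e^{\|y\|^2/2}$, and so $\E e^{\langle y,W\rangle}\le2e^{\|y\|^2/2}$ for every $y\in\R^{2q}$.

Suppose that $\E\|W-\hat W\|^2\le\epsilon^2$. Apply the Donsker--Varadhan inequality to $P_{W|\hat W}$ and $P_W$ with $y=\E[W\mid\hat W]$. Since $\|W\|^2=q$,
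\[
I(W;\hat W)\ge\tfrac12\,\E\big\|\E[W\mid\hat W]\big\|^2-\log2\ge\tfrac12(q-\epsilon^2)-\log2 .
\]
At $\epsilon^2=q/2$, the right side is at least $q/8$. Thus $\Comp\ge q/(4\sqrt n)$. Moreover, $\Chain\ge\Comp$ because each $R_C$ is nonincreasing.

\emph{The algorithm generalizes on every subcube.} Fix $C$ with $r$ free bits, and let $\phi$ be $1$-Lipschitz. Put $h(s):=r^{-1/2}\sum_{i\in B}\phi_i(\Phi(s))$. By~\eqref{eq::dyadic}, $|h(s+2^a)-h(s)|\le4$ for all $s$ and $a\ge0$.

Let $\xi$ be the number of frozen $+1$'s plus a $\mathrm{Bin}(r-1,\frac12)$ variable, and let $\eta(s):=h(s+1)-h(s)$. Then
\begin{equation}
\E_C\langle\phi(W),X_B\rangle=\frac{\sqrt r}2\,\E[\eta(\xi)].
\label{eq::eta}
\end{equation}
This is at most $2\sqrt r$, so assume that $r\ge3$. In the following, $O(\cdot)$ hides universal constants.

Let $p$ be the probability mass function of $\xi$, and let $T$ be the unit shift. Unimodality gives $\|(T-1)p\|_1=O(r^{-1/2})$. Writing the binomial as a sum of two independent binomials of nearly equal size gives $\|(T-1)^2p\|_1=O(1/r)$. Consequently, $\|(T^b-1)^2p\|_1=O(b^2/r)$ for every integer $b\ge1$.

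Define $\delta_a(s):=h(s+2^a)-h(s-2^a)$ and $D_a:=\E[\delta_a(\xi)]$. We have $|\delta_a|\le4$ and
\[
\delta_{a+1}(s)=\delta_a(s+2^a)+\delta_a(s-2^a).
\]
Therefore $|D_{a+1}-2D_a|\le4\|(T^{2^a}-1)^2p\|_1=O(4^a/r)$. Choose $A$ with $\sqrt r\le2^A<2\sqrt r$. Then
\[
|D_0|\le2^{-A}|D_A|+\sum_{a<A}2^{-a-1}|D_{a+1}-2D_a|=O\big(2^{-A}+2^A/r\big)=O(r^{-1/2}).
\]
Finally, $D_0=\E[\eta(\xi)+\eta(\xi-1)]$, which differs from $2\,\E[\eta(\xi)]$ by at most $4\|(T-1)p\|_1$. So~\eqref{eq::eta} is bounded by a universal constant, and $\Gen\le c'/\sqrt n$. Together with $\Comp\ge q/(4\sqrt n)$, this proves (a). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm::sharp}(b)}

Let $W:=(X_j/j)_{j\in[n]}$. Taking $\phi(w)=w$ in~\eqref{eq::GenPhi} gives $\Gen\ge(\log n)/\sqrt n$.

On any subcube, keep the first $k:=\lceil\epsilon^{-2}\rceil$ coordinates and replace the others by zero. The squared distortion is at most $1/k\le\epsilon^2$, and the rate is at most $k\log2$. So $\epsilon^2R_C(\epsilon)\le(1+\epsilon^2)\log2$. Also, $R_C(\epsilon)=0$ once $\epsilon^2\ge\pi^2/6$. Hence $\Comp\le\sqrt{2/n}$. \hfill$\square$

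\subsection{Proof of Proposition~\ref{prop::necessary}}

For (a), let $W:=\sqrt{2/n}\,(X_1X_2,X_3X_4,\ldots,X_{n-1}X_n)$. On the full cube $C$ we have $\E[X\mid W]=0$, so $\Gen(C)=0$. The $n/2$ products are independent fair signs. Applying~\eqref{eq::levelone} to them, any $\hat W$ with distortion at most $\epsilon$ satisfies
\[
1-\epsilon^2\le\E\big\|\E[W\mid\hat W]\big\|^2\le4I(W;\hat W)/n .
\]

For (b), let $W:=X/n$. Flipping one bit moves $W$ by $2/n$ in $\ell_1$. If $\|\phi(u)-\phi(w)\|\le\|u-w\|_1$, then $\E_C[X_i\phi_i(W)]\le1/n$ for every free bit $i$. So $\Gen\le1/\sqrt n$.

On the full cube, suppose that $\E\|W-\hat W\|_1^2\le1/16$. Each wrong sign in $\hat W$ contributes at least $1/n$ to the distance, so the expected fraction of wrong signs is at most $1/4$. Fano's inequality for each bit, together with concavity of $h_2$, gives $I(W;\hat W)\ge n(\log2-h_2(1/4))$. Hence $\Comp\ge c$. \hfill$\square$

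\end{document}
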